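# Matching Pursuit LASSO Without an Iteration Horizon: Exact Termination in an Optimal Number of Dictionary Passes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching Pursuit LASSO (MPL) solves the LASSO problem by adding $\varrho$ atoms to a working set after each pass over the dictionary. Tan, Tsang and Wang proved a linear decrease of its objective for $\iota$ passes, down to a constant multiple of the optimum, under a restricted isometry condition of order $k+\iota\varrho$. We remove both the horizon $\iota$ and the multiple. Under a condition that involves neither $\varrho$ nor the number of passes, for example $\sigma_k<1/3$ or $\sigma_{2k}<1/\sqrt2$ without noise, MPL converges linearly to the exact minimizer and stops after a dimension-free number of passes. This number can grow linearly with the ratio $R$ of the signal norm to the regularization parameter. A continuation rule reduces it to $O(k/\varrho+\log(2+R))$. Both terms are necessary for greedy selection, and the isometry threshold is sharp at every order and noise level.**

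***Index Terms*—Sparse recovery, LASSO, matching pursuit, working set, continuation, restricted isometry property.**

## I. Introduction

Sparse recovery asks for a $k$-sparse signal $\hat x\in\mathbb R^m$ given $b=A\hat x+e$, where the dictionary $A\in\mathbb R^{n\times m}$ has atoms $a_1,\dots,a_m$ and $e$ is noise. A standard estimate is a minimizer $x^*$ of the LASSO objective
$$f_\lambda(x)=\lambda\|x\|_1+\tfrac12\|b-Ax\|^2 .$$
Guarantees are usually stated through the restricted isometry property (RIP). The constant $\sigma_s$ is the least number such that $|\|Az\|^2-\|z\|^2|\le\sigma_s\|z\|^2$ for all $s$-sparse $z$.

Over a big dictionary the expensive operation is a product with $A^\top$, which we call a *pass*. The MPL algorithm of Tan, Tsang and Wang [1] selects $\varrho$ atoms per pass and then solves a small master problem on the selected atoms. Their convergence theorem [1, Th. 3] assumes $\|x^*\|_0\le k$ and $\sigma_{k+\iota\varrho}<1/2$. It gives $f_\lambda(x^{t+1})\le\nu f_\lambda(x^t)$ with $\nu<1$, but only for $t<\iota$ and only while $f_\lambda(x^t)$ exceeds a fixed multiple of $f_\lambda(x^*)$. When $\varrho$ is proportional to $k$, an RIP of order $O(k)$ therefore covers only $O(1)$ passes.

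Their recovery theorem [1, Th. 5] assumes $\|A^\top e\|_\infty\le\epsilon\lambda$ and $\sigma_k<0.307-\vartheta$, where $\vartheta$ depends on $\epsilon$. It gives no rate. They also state, without proof, that $O(k/\varrho)$ passes suffice. We determine how many passes are needed under recovery conditions alone.

### A. Existing Results for $\ell_1$-Norm Methods

For constrained $\ell_1$ minimization, the sharp condition is $\sigma_{\tau k}<\tau/(4-\tau)$ for $\tau<4/3$ and $\sigma_{\tau k}<\sqrt{(\tau-1)/\tau}$ otherwise [2]–[4]. R. Y. Zhang [5] recently proved that under the same condition every LASSO minimizer has error $O(\sqrt k\lambda)$, once $\lambda$ is a large enough multiple of $\|A^\top e\|_\infty$. That work does not address how to find the minimizer. The support size of minimizers is bounded in [6], [7].

Continuation in $\lambda$ is a classical device [8]. Xiao and Zhang [9] and Zhao, Liu and Zhang [10] combine it with first-order steps and obtain linear convergence. They need sparse eigenvalue conditions at a large multiple of $k$, and their iteration counts grow with the requested accuracy. The linear rate in [11] holds down to a statistical tolerance. Restart schemes converge linearly for basis pursuit under the nullspace property, at a dimension-dependent rate [12].

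### B. Existing Results for Greedy Methods

For $\lambda=0$ and $\varrho=1$, MPL is orthogonal matching pursuit, which succeeds in $O(k)$ steps under an RIP at a large multiple of $k$ [13]. For general $\varrho$, the analysis in [14] gives $\max\{k,\lfloor 8k/\varrho\rfloor\}$ passes under an RIP of order $\max\{9,\varrho+1\}k$. Xu [15] obtains $O(k/\varrho)$ passes for slowly decaying signals and a range of $\varrho$. For $\lambda>0$, related working set methods appear in [16], [17]. The identification bound in [18] depends on a strict complementarity margin, which the RIP does not control.

### C. Our Contributions

Let $R=\|\hat x\|/\lambda$. Our condition is $\sigma_s<\sigma^*(s/k,\epsilon)$, with $\sigma^*$ defined in (1) and a mild restriction on small odd $s$. For $s=k$ it reads $\sigma_k<(1-\epsilon)/(3+\epsilon)$, which is weaker than $\sigma_k<0.307-\vartheta$. For $\epsilon=0$ it is the sharp condition of [2]–[4].

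- Unmodified MPL contracts the optimality gap at every pass. It stops at the exact minimizer after $O\big((k+\sqrt kR)/\varrho+\log(2+R)\big)$ passes.
- With a continuation rule it stops at the exact minimizer after $O(k/\varrho+\log(2+R))$ passes. Neither strict complementarity nor a decay condition on $\hat x$ is needed.
- This count is optimal for greedy selection when $\sqrt k<R\le \exp(k)$. Above the threshold $\sigma^*$, no dimension-free count exists.
- Without continuation, MPL can need $\Omega(R)$ passes even under a very strong RIP. Thus the $O(k/\varrho)$ estimate in [1] fails in the worst case.

Section II fixes the assumptions, Section III describes the algorithms, and Section IV states the results. Section V concludes. The proofs are in the appendices.

## II. Notations and Assumptions

Write $G=A^\top A$ and $a_+=\max\{a,0\}$. The vector $z_{\mathcal S}$ agrees with $z$ on $\mathcal S$ and vanishes elsewhere, and $|z|$ is the entrywise absolute value. Fix $\mathcal T\supseteq\operatorname{supp}\hat x$ with $|\mathcal T|=k$. We assume $0<\lambda<\|A^\top b\|_\infty$, since for larger $\lambda$ the first pass certifies that $0$ is optimal.

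For $\tau>0$, $\epsilon\in[0,1)$ and $D=(1+\epsilon)/(1-\epsilon)$, define
$$\sigma^*(\tau,\epsilon)=\begin{cases}\dfrac{\tau}{2+2D-\tau},&\tau<\dfrac4{3-\epsilon},\\[2ex]\sqrt{\dfrac{\tau-1}{\tau-1+D^2}},&\tau\ge\dfrac4{3-\epsilon}.\end{cases}\tag{1}$$
Both branches equal $1/(1+D)$ at the junction, so $\sigma^*$ is continuous.

*Assumption 1:* We have $1\le\varrho\le k$ and $\|A^\top e\|_\infty\le\epsilon\lambda$. For an integer $s\ge2$, a margin $\eta>0$ with $\bar\epsilon=\epsilon+\eta<1$, and some $\delta>0$,
$$\sigma_s\le\delta<\sigma^*(s/k,\bar\epsilon).$$
If $s/k<4/(3-\bar\epsilon)$, then $s$ is even or $s\ge2/(1-\bar\epsilon)$.

By continuity, the conditions on $s$ and $\sigma_s$ hold for all small $\eta$ whenever $\sigma_s<\sigma^*(s/k,\epsilon)$ and $s$ is even or exceeds $2/(1-\epsilon)$. The parity restriction is void for $\epsilon<1/3$.

The letters $c,C$, with or without subscripts, denote positive constants that depend only on $s/k,\delta,\epsilon,\eta$. Unsubscripted constants may change from line to line.

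Put $L=2\lceil k/s\rceil$. Splitting a vector into $s$-sparse pieces gives $\|Az\|^2\le L\|z\|^2$ for $k$-sparse $z$. Sorting an arbitrary $z$ by magnitude into blocks of size $k$ then gives
$$\|Az\|\le\sqrt L\,\big(\|z\|+\|z\|_1/\sqrt k\big).\tag{2}$$

## III. Matching Pursuit LASSO With Continuation

### A. States and Worst-Case Analysis

A *state* consists of a working set $\mathcal I$, a level $\mu\ge\lambda$, and a minimizer $x$ of $f_\mu$ among vectors supported in $\mathcal I$. Its normalized correlations and violations are
$$y=A^\top(b-Ax)/\mu,\qquad v_i=(|y_i|-1)_+ .$$
Let $\mathcal J$ consist of $\varrho$ indices outside $\mathcal I$ with the largest $|y_i|$, or of all remaining indices if fewer are left. Put $\theta=\|v_{\mathcal J}\|/\sqrt\varrho$. We call the state *settled* if $\theta\le\eta$.

*Lemma 1:* In every state, for all vectors $x',z$ and all sets $\mathcal S$,
$$f_\mu(x')-f_\mu(x)=\tfrac12\|A(x'-x)\|^2+\mu\sum_i(|x_i'|-y_ix_i'),\tag{3}$$
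$$\langle v,|z|\rangle\le\theta(\sqrt\varrho\|z\|+\|z\|_1),\qquad \|v_{\mathcal S}\|\le\theta\sqrt{\max\{|\mathcal S|,\varrho\}}.\tag{4}$$
Adding any set $\mathcal S$ of at most $k$ new atoms lowers the minimum of $f_\mu$ by at least $\mu^2\|v_{\mathcal S}\|^2/(2L)$. In particular, adding $\mathcal J$ lowers it by at least $\mu^2\varrho\theta^2/(2L)$.

The last assertion is essentially [1, Lemma 1]. See Appendix A for the proof.

### B. The Algorithms

**Algorithm 1** MPL and continuation MPL (CMPL).

1. Set $\mathcal I=\emptyset$ and $x=0$. For MPL set $\mu=\lambda$. For CMPL set $\mu=2^M\lambda$, where $M=\lceil\log_2(\|A^\top b\|_\infty/\lambda)\rceil$.
2. Make one pass to compute $y$, $\mathcal J$ and $\theta$. If $\mu=\lambda$ and $\theta=0$, return $x$.
3. If $\mu>\lambda$ and $\theta\le\eta$, halve $\mu$.
4. Add $\mathcal J$ to $\mathcal I$, minimize $f_\mu$ on $\mathcal I$, and go to Step 2.

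Atoms are never deleted, and $k$ is not an input. On any dictionary both algorithms stop at a LASSO minimizer, because $\theta=0$ is the optimality condition and the working set grows until it is full. Master problems are solved exactly, except in Remark 1.

### C. Structure of Settled States

The working set may become much larger than the order of the RIP. We therefore apply the RIP to the *near-active set*
$$\mathcal N=\mathcal T\cup\{i:|y_i|\ge1-\eta\},$$
which contains $\operatorname{supp}x$. Put
$$r^*=\max\{s-k,(1+\bar\epsilon)s/4\},\qquad K=k+r^*\le Ck .$$

*Lemma 2:* Under Assumption 1, every settled state has $|\mathcal N|<K$, and $w=(x-\hat x)/\mu$ satisfies $\|w\|\le C\sqrt k$ and $\|w\|_1\le Ck$. Moreover, for every $d\in\mathbb R^m$,
$$\|d\|^2\le C\big(E+E^2/k\big),\quad\text{where } E=\tfrac12\|Ad\|^2+\eta\|d_{\mathcal N^c}\|_1 .\tag{5}$$

The bound on $|\mathcal N|$ is in the spirit of the false-positive bounds in [6], [7], but it also covers near-active atoms and nonoptimal states. Appendix B contains the proof.

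## IV. Performance Analysis

### A. Convergence of MPL

*Theorem 1:* Under Assumption 1, the LASSO minimizer $x^*$ is unique and $\|x^*-\hat x\|\le C\sqrt k\lambda$. Let $x^t$ be the iterates of MPL and $\Delta_t=f_\lambda(x^t)-f_\lambda(x^*)$. At every pass before termination,
$$\Delta_{t+1}\le\Delta_t-c\,\frac\varrho k\,\min\{\Delta_t,\,k\lambda^2\}.\tag{6}$$
MPL returns $x^*$ after at most
$$C\Big(\frac{k+\sqrt k\,R}{\varrho}+\log(2+R)\Big)$$
passes.

The proof is in Appendix C. Since $\Delta_t\le\Delta_0$, inequality (6) is a global linear rate. Its factor is at most $1-c\varrho/k$ once $\Delta_t\le k\lambda^2$.

To compare with [1, Th. 3], note that $\sigma^*(\tau,\epsilon)\ge1/2$ for $\tau\ge1+D^2/3$. Under the noise condition, the hypothesis $\sigma_{k+\iota\varrho}<1/2$ for a single $\iota> D^2k/(3\varrho)$ thus controls the entire run.

*Remark 1:* Suppose each master problem is solved only well enough to obtain a fraction $1-\chi$ of the available decrease, as in [1, Eq. (21)]. Then (6) holds with $c$ replaced by $(1-\chi)c/6$. This is also proved in Appendix C.

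### B. Complexity of CMPL

Our main result removes the term that is linear in $R$.

*Theorem 2:* Under Assumption 1, CMPL returns the exact minimizer $x^*$ after at most
$$C\Big(\frac k\varrho+\log(2+R)\Big)$$
passes. In particular, every master problem has $O(k+\varrho\log(2+R))$ variables.

The proof is in Appendix D. Treating the levels separately would give the product of the two terms. To get their sum, we use one potential for all levels and charge each true atom only a bounded total amount. Grouping coefficients by scale goes back to the analysis of orthogonal matching pursuit in [13].

Without noise, $\lambda$ can be chosen freely. Under the sharp condition of [2]–[4], CMPL with a small enough $\eta$ therefore attains relative error $\varepsilon\le1/2$ in $O(k/\varrho+\log(k/\varepsilon))$ passes.

### C. Lower Bounds

Call a method *greedy* if it starts from $\mathcal I=\emptyset$ and, in each pass, adds the $\varrho$ unselected atoms most correlated with $b-Ax$. Here $x$ may be any vector supported in $\mathcal I$, and ties go to the smallest index. This covers all continuation schedules and all master solvers.

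*Theorem 3:*

(a) Let $0<\delta<1$, $\varrho\le k$ and $R>\sqrt k$. There is a noiseless instance with this $R$, and with $\sigma_s\le\delta$ for all $s$, on which every greedy method needs at least
$$\max\Big\{\frac k\varrho,\ \min\Big\{k,\frac{\log((1-\delta)^2R)}{\log(2/\delta)}\Big\}\Big\}$$
passes to select $\operatorname{supp}x^*$.

(b) Let $\sigma^*(\tau,\epsilon)<\delta<1$, and let $k$ be large enough. There is an $R$ such that, for every $N$, some instance with these $k$ and $R$ has $\sigma_{\lceil\tau k\rceil}\le\delta$, $\|A^\top e\|_\infty\le\epsilon\lambda$, and a unique minimizer with at least $N$ nonzero entries. It therefore needs at least $N/\varrho$ passes.

(c) Let $\tau\ge1$ be an integer and $0<\delta<1$. There are $k$ and $c'>0$ such that, for all large $R$, some noiseless instance with $\sigma_{\tau k}\le\delta$ forces MPL with $\varrho=k$ to make at least $c'R$ passes.

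The constructions are given in Appendix E.

## V. Conclusion

Under conditions that, without noise, coincide with the sharp RIP conditions for $\ell_1$ recovery, MPL converges linearly with no horizon and terminates exactly. Halving the regularization level at settled states gives $O(k/\varrho+\log(2+R))$ passes. This is optimal for greedy selection when $\sqrt k<R\le\exp(k)$.

Our counts concern passes and working set sizes, and exclude the arithmetic inside the master solver. The constants are not optimized and deteriorate as $\eta\to0$.

## Appendix A: Proof of Lemma 1

Optimality on $\mathcal I$ gives $|y_i|\le1$ for $i\in\mathcal I$, and $y_ix_i=|x_i|$ for all $i$. Expanding the square yields (3).

The vector $v$ vanishes on $\mathcal I$, its largest entries lie in $\mathcal J$, and its other entries are at most $\theta$. This gives (4).

Finally, take $x'_i=\mu\operatorname{sign}(y_i)v_i/L$ on $\mathcal S$ and $x'_i=x_i$ elsewhere. The right side of (3) is then at most $\mu^2\|v_{\mathcal S}\|^2(\frac1{2L}-\frac1L)$. ∎

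## Appendix B: Proof of Lemma 2

In this appendix $D=(1+\bar\epsilon)/(1-\bar\epsilon)$ and $B=(1+\delta)I-G$. Thus $0\le\langle z,Bz\rangle\le2\delta\|z\|^2$ for $s$-sparse $z$. We first average over subsets, a device also used for low-order RIP conditions in [4].

*Lemma 3:* Let $\mathcal S,\mathcal R$ be disjoint, and let $a$ be an integer with $1\le a\le|\mathcal S|$ and $a+|\mathcal R|\le s$. Let $z,z'$ be supported in $\mathcal S\cup\mathcal R$, with $z'_{\mathcal S}=\alpha z_{\mathcal S}$ and $\alpha\ge0$. Then
$$\langle z',Bz\rangle\le\frac\delta2\Big[\frac{|\mathcal S|}a(1+\alpha)^2\|z_{\mathcal S}\|^2+\|z'_{\mathcal R}+z_{\mathcal R}\|^2\Big].$$

*Proof:* Let $\Pi$ be diagonal, equal to $|\mathcal S|/a$ on a uniformly random $a$-subset of $\mathcal S$, to $0$ on the rest of $\mathcal S$, and to $1$ elsewhere. Then $\zeta=\Pi z-z$ has mean zero, and
$$\mathbb E\langle\Pi z',B\Pi z\rangle=\langle z',Bz\rangle+\alpha\,\mathbb E\langle\zeta,B\zeta\rangle .$$
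If $a=|\mathcal S|$, then $\zeta=0$. Otherwise the covariances of sampling without replacement give
$$\mathbb E\langle\zeta,B\zeta\rangle=\frac{|\mathcal S|-a}{a(|\mathcal S|-1)}\sum_{i<j\text{ in }\mathcal S}\big(B_{ii}z_i^2-2B_{ij}z_iz_j+B_{jj}z_j^2\big).$$
This is nonnegative because $s\ge2$. The vectors $\Pi z$ and $\Pi z'$ have joint support of size at most $s$. Polarization therefore gives $\langle\Pi z',B\Pi z\rangle\le\frac\delta2\|\Pi(z+z')\|^2$. Take expectations. ∎

Call $(z,\mathcal R)$ *admissible* if $\mathcal R\cap\mathcal T=\emptyset$, $\operatorname{supp}z\subseteq\mathcal T\cup\mathcal R$, and
$$\|(Gz)_{\mathcal T}\|\le P:=D\sqrt k,\qquad z_j\ge0\ \text{ and }\ (Gz)_j\le-1\quad(j\in\mathcal R).$$

*Lemma 4:* Every admissible pair has $|\mathcal R|<r^*$.

*Proof: Step 1 (elimination).* Let $(z,\mathcal R)$ be admissible and $j\in\mathcal R$. Choose $d$ supported in $\mathcal T\cup\mathcal R$, with $d_j=1$, such that $Ad$ is the component of $a_j$ orthogonal to the other atoms of $\mathcal T\cup\mathcal R$. On this set $Gd$ vanishes, except that $(Gd)_j=\|Ad\|^2\ge0$.

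Subtract a nonnegative multiple of $d$ from $z$, stopping as soon as some coordinate $i\in\mathcal R$ is zero. The result is admissible with both $\mathcal R$ and $\mathcal R\setminus\{i\}$. If the lemma fails, repeating this gives one vector $z$ that is admissible with sets of both sizes $r_0=\lceil r^*\rceil$ and $r_0-1$.

*Step 2 (an inequality).* Let $(z,\mathcal R)$ be admissible, $r=|\mathcal R|$, $X=\|z_{\mathcal T}\|$, and suppose $1\le s-r\le k$. Apply Lemma 3 with $\mathcal S=\mathcal T$, $a=s-r$ and $z'_{\mathcal R}=(Bz)_{\mathcal R}/\delta-z_{\mathcal R}$. After multiplication by $2\delta$ it reads
$$\sum_{j\in\mathcal R}(Bz)_j\big((Bz)_j-2\delta z_j\big)+2\delta\alpha\langle z_{\mathcal T},Bz\rangle\le\frac{k\delta^2(1+\alpha)^2}{s-r}X^2 .$$
Each summand is at least $1$, since $(Bz)_j\ge1+(1+\delta)z_j$. Also $\langle z_{\mathcal T},Bz\rangle\ge(1+\delta)X^2-PX$. Hence, for all $\alpha\ge0$,
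$$r\le\frac{k\delta^2(1+\alpha)^2}{s-r}X^2+2\delta\alpha X\big(P-(1+\delta)X\big).\tag{7}$$

*Step 3 (the case $s/k\ge4/(3-\bar\epsilon)$).* Here $r_0=s-k$. With $r=r_0$ and $\alpha=\delta$, (7) gives
$$s-k\le\delta^2\big(2PX-(1-\delta^2)X^2\big)\le\frac{\delta^2D^2k}{1-\delta^2}.$$
This contradicts $\delta<\sigma^*(s/k,\bar\epsilon)$.

*Step 4 (the case $s/k<4/(3-\bar\epsilon)$).* Here $r^*=sD/(2+2D)>s-k$, so $r_0-1\ge s-k$. The parity condition gives $r_0\le s/2$. Thus (7) applies to both $r=r_0$ and $r=r_0-1$, with $\alpha=1-2r/s$.

Put $\beta=2\delta k/s$ and $\ell=1+\delta-\beta$. The bound on $\delta$ says that $\beta(1+D)<1+\delta$, so $\omega=D\beta/\ell\in(0,1)$. With $u=\ell X/P$, (7) becomes
$$r\le\omega\big[\omega ru^2+D(s-2r)\,u(1-u)\big].\tag{8}$$
If $u\le1$, take $r=r_0\ge1$. Then $D(s-2r)\le2r$, so the right side of (8) is at most $\omega r(2u-u^2)<r$. If $u>1$, take $r=r_0-1$. Then $D(s-2r)>2r$, so the right side is strictly less than $\omega r(2u-u^2)\le r$. Both cases are contradictions. ∎

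*Proof of Lemma 2:* In a settled state $Gw=A^\top e/\mu-y$. By (4) and $\varrho\le k$, we have $\|y_{\mathcal T}\|\le(1+\eta)\sqrt k$. Therefore $\|(Gw)_{\mathcal T}\|\le(1+\bar\epsilon)\sqrt k$.

Flip the signs of atoms so that $y_j>0$ on $\mathcal R=\mathcal N\setminus\mathcal T$. For $j\in\mathcal R$ we then have $w_j\ge0$ and $(Gw)_j\le-(1-\bar\epsilon)$. So $(w/(1-\bar\epsilon),\mathcal R)$ is admissible, and $|\mathcal N|<K$.

Let $K'=s(1+\delta)/(2\delta)$. Then $s\le K<K'$. Indeed, $K=s$ in the case of Step 3, and $K<(1+D)k<K'$ in the case of Step 4. Lemma 3 with $\mathcal R=\emptyset$, $a=s$ and $\alpha=1$ gives $\|Az\|^2\ge(1+\delta-2\delta\|z\|_0/s)\|z\|^2$ when $\|z\|_0\ge s$. Together with the RIP, this shows
$$\|Az\|^2\ge\gamma\|z\|^2\quad\text{if }\|z\|_0\le\frac{K+K'}2,\qquad\gamma=\frac{(1+\delta)(K'-K)}{2K'} .$$
Consequently $\gamma\|w\|^2\le\langle w,Gw\rangle\le(1+\bar\epsilon)\sqrt k\|w\|$. This bounds $\|w\|$, and $\|w\|_1\le\sqrt K\|w\|$.

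For (5), let $p=\lfloor(K'-K)/2\rfloor$, so that $p+1\ge ck$. Write $d=d'+z$, where $d'$ keeps the entries in $\mathcal N$ and the $p$ entries of largest magnitude outside it. Then
$$\|z\|^2\le\|z\|_\infty\|z\|_1\le\|d_{\mathcal N^c}\|_1^2/(p+1),\qquad\sqrt\gamma\|d'\|\le\|Ad\|+\|Az\| .$$
By (2), $\|d\|\le C(\|Ad\|+\|d_{\mathcal N^c}\|_1/\sqrt k)$. Squaring gives (5). ∎

## Appendix C: Proof of Theorem 1

Rescale so that $\lambda=1$, and write $f=f_1$. A minimizer $x^*$ with the full working set is a settled state. Let $y^*$ and $\mathcal N^*$ belong to this state. Lemma 2 gives $\|x^*-\hat x\|\le C\sqrt k$.

For any $x$, put $\Delta=f(x)-f(x^*)$. Then (3) and (5) give
$$\Delta\ge\tfrac12\|A(x-x^*)\|^2+\eta\|x_{(\mathcal N^*)^c}\|_1,\qquad\|x-x^*\|^2\le C(\Delta+\Delta^2/k).\tag{9}$$
In particular, $x^*$ is unique.

*Contraction.* Consider a state $(\mathcal I_t,1,x^t)$ with $\Delta_t>0$, and let $q^t=x^*_{\mathcal I_t^c}$. Applying (3) at $x^t$ with $x'=x^*$, and then (4), gives
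$$\Delta_t\le\langle v^t,|q^t|\rangle\le\sqrt K\,\theta_t\|q^t\|.\tag{10}$$
We have $\|q^t\|\le\min\{\|x^t-x^*\|,\|x^*\|\}$. By Lemma 1, (9) and (10),
$$\Delta_t-\Delta_{t+1}\ge\frac{\varrho\theta_t^2}{2L}\ge c\,\frac\varrho k\max\Big\{\min\{\Delta_t,k\},\ \frac{\Delta_t^2}{\|x^*\|^2}\Big\},\tag{11}$$
where we may take $c\le1$. This proves (6).

*Summing over scales.* For $c_0>0$ define $\psi(a)=(a-c_0a^2/4)_+$. We have $\psi(a)\le a$ for $a\ge0$, and $\psi(a)=0$ for $a\ge4/c_0$. Hence
$$\sum_{j\in\mathbb Z}\psi(2^ja)\le8/c_0\qquad(a\ge0).\tag{12}$$
For all $z$ and $\theta>0$, splitting the quadratic term into two equal parts gives
$$\theta(\sqrt\varrho\|z\|+\|z\|_1)-\frac{c_0}2\|z\|^2\le\theta^2\Big[\frac\varrho{c_0}+\sum_i\psi(|z_i|/\theta)\Big].\tag{13}$$

*Lemma 5:* Fix a constant $C_1$. From any state at level $\lambda=1$ with gap at most $C_1k$, Algorithm 1 stops within $C(k/\varrho+\log(2+R))$ passes.

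*Proof:* By (9), all subsequent states satisfy $\Delta_t\ge c_0\|q^t\|^2$ for a constant $c_0$. Next,
$$\|Ax^*\|^2=\langle Ax^*,b\rangle-\|x^*\|_1\le\langle Ax^*,A\hat x\rangle ,$$
so $\Delta_t\le f(0)-f(x^*)=\frac12\|Ax^*\|^2\le LR^2/2$.

First count the passes with $\Delta_t\ge\eta^2/(8L)$. By (10), $\theta_t^2\ge c_0\Delta_t/K\ge c/k$. By Lemma 1, $\theta_t^2\le2L\Delta_t/\varrho\le L^2R^2/\varrho$. These values $\theta_t$ therefore lie in at most $C(\log(k/\varrho)+\log(2+R))$ intervals $(\theta/2,\theta]$ with $\theta$ a power of two.

Fix one such interval, and let $t$ be the first of these passes with $\theta_t$ in it. From (10), (4) and (13),
$$\frac{\Delta_t}2\le\Delta_t-\frac{c_0}2\|q^t\|^2\le\theta^2\Big[\frac\varrho{c_0}+\sum_i\psi(|x_i^*|/\theta)\Big].$$
Each pass in the interval lowers the gap by at least $\varrho\theta^2/(8L)$. So the interval contains at most
$$16L\Big[\frac1{c_0}+\frac1\varrho\sum_i\psi(|x_i^*|/\theta)\Big]$$
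passes. Sum over the intervals, using (12) and $\|x^*\|_0<K$. The total is at most $C(k/\varrho+\log(2+R))$.

Once $\Delta_t<\eta^2/(8L)$, (9) gives $\|y^t-y^*\|_\infty\le\sqrt{2L\Delta_t}<\eta/2$. Every atom of $\operatorname{supp}x^*$ then has $|y_i^t|>1-\eta/2$, while every atom outside $\mathcal N^*$ has $|y_i^t|<1-\eta/2$. Each pass thus either selects all remaining atoms of $\operatorname{supp}x^*$ or selects $\varrho$ new atoms of $\mathcal N^*$. After at most $K/\varrho+1$ such passes the master solution is $x^*$, and one more pass certifies it. ∎

*Termination of MPL.* Choose $H=C(1+R)\ge1$ with $\|x^*\|\le\sqrt kH$. While the gaps are positive, (11) gives $1/\Delta_{t+1}-1/\Delta_t\ge c\varrho/(kH)^2$. Hence $\Delta_t\le kH$ after $\lceil kH/(c\varrho)\rceil$ passes. While $\Delta_t>k$, each pass gains at least $c\varrho$, so the same number of further passes gives $\Delta_t\le k$.

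To obtain the stated count, apply this argument with the smallest admissible value, $H=\max\{1,\|x^*\|/\sqrt k\}$. It satisfies $H\le C+R/\sqrt k$, because $\|x^*\|\le R+C\sqrt k$. The gap is then at most $k$ after $C(k+\sqrt kR)/\varrho$ passes, and Lemma 5 finishes the proof. ∎

*Proof of Remark 1:* Let $\bar x$ be an exact master solution on $\mathcal I_t$, with violations $\bar v$ and statistic $\bar\theta$. Put $\varepsilon=f(x^t)-f(\bar x)$. By (3), $\|A(x^t-\bar x)\|^2\le2\varepsilon$. On any $\varrho$ indices, the violations at $x^t$ and $\bar x$ therefore differ in norm by at most $\sqrt{2L\varepsilon}$. The set $\mathcal J$ chosen at $x^t$ thus satisfies
$$\sqrt\varrho\,\bar\theta\le\|\bar v_{\mathcal J}\|+2\sqrt{2L\varepsilon}.$$
By Lemma 1, the decrease available from $x^t$ is $\Gamma\ge\varepsilon+\|\bar v_{\mathcal J}\|^2/(2L)$. The Cauchy–Schwarz inequality gives $\varrho\bar\theta^2/(2L)\le5\Gamma$. Applying the second inequality of (11) at $\bar x$, we obtain $c(\varrho/k)\min\{\Delta_t,k\}\le5\Gamma+\varepsilon\le6\Gamma$. ∎

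## Appendix D: Proof of Theorem 2

Define the potential
$$F_\mu(w)=\frac{f_\mu(\hat x+\mu w)-f_\mu(\hat x)}{\mu^2}=\tfrac12\|Aw\|^2-\frac{\langle A^\top e,w\rangle}\mu+\Big\|w+\frac{\hat x}\mu\Big\|_1-\Big\|\frac{\hat x}\mu\Big\|_1 .$$
The map $u\mapsto|w_i+u\hat x_i|-u|\hat x_i|$ is nonincreasing. Therefore
$$F_{\mu/2}(w)\le F_\mu(w)+(\lambda/\mu)\|w\|_1.\tag{14}$$

The levels are $\mu_j=2^{M-j}\lambda$ for $0\le j\le M$, and $\sum_{j<M}\lambda/\mu_j\le1$. Each level $j<M$ ends with exactly one pass at a settled state $(\mathcal I_j,\mu_j,x^{(j)})$. Level $0$ consists of this pass alone. For these states put
$$w^j=\frac{x^{(j)}-\hat x}{\mu_j},\qquad W_j=F_{\mu_j}(w^j),\qquad p^j=\frac{\hat x_{\mathcal T\setminus\mathcal I_j}}{\mu_j}=-w^j_{\mathcal T\setminus\mathcal I_j}.$$
Let $v^j$ and $\mathcal N_j$ be their violations and near-active sets. By Lemma 2 and (2),
$$\|w^j\|^2,\quad\|Aw^j\|^2,\quad\|w^j\|_1,\quad|W_j|\ \le\ Ck.\tag{15}$$

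*Step 1: the missing coefficients have small total energy.* Let $1\le j<M$. At level $\mu_j$, the vector $w^{j-1}$ represents
$$x'=\hat x+\mu_jw^{j-1}=(x^{(j-1)}+\hat x)/2,$$
which is supported in $\mathcal I_j\cup\mathcal T$. Put $d=w^{j-1}-w^j=(x'-x^{(j)})/\mu_j$. On $\mathcal T\setminus\mathcal I_j$ we have $d=x'/\mu_j=p^j/2$.

Apply (3) at $x^{(j)}$. The summands in $\mathcal I_j$ are nonnegative, those outside $\mathcal N_j$ are at least $\eta|x'_i|$, and those in $\mathcal T\setminus\mathcal I_j$ are at least $-v_i^j|x_i'|$. Hence
$$F_{\mu_j}(w^{j-1})-W_j\ge E_j-\tfrac12\langle v^j,|p^j|\rangle,\qquad E_j=\tfrac12\|Ad\|^2+\eta\|d_{\mathcal N_j^c}\|_1 .$$
By (15), $E_j\le Ck$. So (5) gives $E_j\ge c_0\|p^j\|^2$ for a constant $c_0$. Combining this with (14), (15), (4) and $\eta\le1$, we get
$$c_0\|p^j\|^2\le W_{j-1}-W_j+\frac{Ck\lambda}{\mu_{j-1}}+\sqrt\varrho\|p^j\|+\|p^j\|_1 .$$
By (13) with $\theta=1$,
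$$\frac{c_0}2\|p^j\|^2\le W_{j-1}-W_j+\frac{Ck\lambda}{\mu_{j-1}}+\frac\varrho{c_0}+\sum_{i\in\mathcal T}\psi(|\hat x_i|/\mu_j).$$
Sum over $j$. The terms $W_j$ telescope, (12) bounds the contribution of each $i\in\mathcal T$, and (15) covers $j=0$. Thus $\sum_{j<M}\|p^j\|^2\le C(k+\varrho M)$.

For each $i$, the values $|\hat x_i|/\mu_j$ that are at most $1$ sum to at most $2$, and the others are bounded by their squares. It follows that
$$\sum_{j<M}\big(\|p^j\|^2+\|p^j\|_1\big)\le C(k+\varrho M).\tag{16}$$

*Step 2: the cost of changing level.* Let $1\le j\le M$, and let $V_j$ be the value of $F_{\mu_j}$ at the first state of level $j$. Put $p=p^{j-1}$ and $w'=w^{j-1}-p$. The vector
$$\hat x+\mu_jw'=(x^{(j-1)}+\hat x_{\mathcal I_{j-1}})/2$$
is supported in $\mathcal I_{j-1}$, so $V_j\le F_{\mu_j}(w')$.

At level $\mu_{j-1}$, the same $w'$ represents $x^{(j-1)}-\mu_{j-1}p$. By (3),
$$F_{\mu_{j-1}}(w')\le W_{j-1}+\tfrac L2\|p\|^2+2\|p\|_1+\langle v^{j-1},|p|\rangle .$$
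Using (14), (15) and (4), we conclude that
$$V_j\le W_{j-1}+C\Big(\frac{k\lambda}{\mu_{j-1}}+\|p^{j-1}\|^2+\|p^{j-1}\|_1+\varrho\Big).\tag{17}$$

*Step 3: counting.* For $1\le j<M$, let $n_j$ be the number of passes at unsettled states of level $j$. By Lemma 1 each lowers the potential by at least $\varrho\eta^2/(2L)$, so
$$n_j\,\varrho\eta^2/(2L)\le V_j-W_j .$$
Insert (17), sum over $j$, and use (15) and (16). This gives $\sum_jn_j\le C(k/\varrho+M)$. There are also $M$ passes at settled states above level $\lambda$. Since $\|A^\top b\|_\infty\le L\|\hat x\|+\lambda$, we have $M\le C\log(2+R)$.

Finally, (17) and (15) give $V_M\le Ck$. The bound (15) also holds for the settled state $x^*$, so $\min F_\lambda\ge-Ck$. Level $\lambda$ therefore starts with gap at most $Ck\lambda^2$, and Lemma 5 bounds the remaining passes. ∎

## Appendix E: Proof of Theorem 3

### Part (a)

Take $A=I$ and a signal with $k$ entries equal to $R\lambda/\sqrt k>\lambda$. Then $x^*$ has $k$ nonzero entries, which requires $k/\varrho$ passes.

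For the other term we use a tridiagonal chain, as in the classical lower bounds for first-order methods [19]. Take $k$ atoms with Gram matrix $G_0=I-\frac\delta2Z$, where $Z$ is the adjacency matrix of a path. Precede them by $k\varrho$ orthonormal decoys that are orthogonal to the chain. All RIP constants are at most $\delta$.

On the chain let $\hat x=G_0^{-1}(1,0,\dots,0)^\top$, and put $\lambda=\|\hat x\|/R\le1/((1-\delta)R)$. The Neumann series and the optimality conditions give
$$\hat x_p\ge(\delta/2)^{p-1},\qquad\|x^*-\hat x\|_\infty\le\lambda/(1-\delta).$$
So $x_p^*\ne0$ whenever $p\le k$ and $p-1<\log((1-\delta)^2R)/\log(2/\delta)$.

Suppose that before pass $t\le k$ no chain atom beyond position $t-1$ has been selected. Then all chain atoms beyond position $t$ have correlation zero, and they lose ties to the remaining decoys. By induction, atom $p$ is not selected before pass $p$. Choose whichever of the two instances gives the larger bound. ∎

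### Part (b)

We start from a near-projection of the type used in [2], [3]. Set $\lambda=1$, $D=(1+\epsilon)/(1-\epsilon)$ and $\sigma=\sigma^*(\tau,\epsilon)$, and fix $\delta'\in(\sigma,\delta)$. Let $\omega=1$ on the first branch of (1), and $\omega=(1-\sigma)/(D\sigma)\le1$ on the second. Let $r$ be the largest integer with $r\omega<Dk$, and put $q=(\mathbf 1_k,\omega\mathbf 1_r)$.

As $k\to\infty$, the share of $\|q\|^2$ in its $\lceil\tau k\rceil$ largest entries has upper limit at most
$$\frac{\min\{\tau,1\}+(\tau-1)_+\omega^2}{1+D\omega}=\frac{2\sigma}{1+\sigma}<\frac{2\delta'}{1+\delta'} .$$
So for large $k$ and every $\nu\in(0,1)$, the square root $A_0$ of
$$G_0=(1+\delta')\big(I-(1-\nu)qq^\top/\|q\|^2\big)$$
has $\sigma_{\lceil\tau k\rceil}\le\delta'$.

Let $g=((1+\epsilon)\mathbf 1_k,-(1-\epsilon)\mathbf 1_r)$ and $h=G_0^{-1}g$. Since $\langle g,q\rangle>0$, the vector $h$ is entrywise positive for small $\nu$, and $\|A_0h\|^2=\langle g,h\rangle\to\infty$ as $\nu\to0$. Take $\mathcal T=\{1,\dots,k\}$, $\hat x=-2h_{\mathcal T}$ and $e_0=\epsilon A_0^{-1}\mathbf 1$. The correlations at $x^0=\hat x+h$ are $\epsilon\mathbf 1-g=\operatorname{sign}(x^0)$. Hence $x^0$ is the unique minimizer for $A_0$.

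Now let $u=-2A_0h/\|A_0h\|^2$. Append $N$ atoms $u+u_l$, where $u_1,\dots,u_N$ are new orthonormal directions. Use the noise $e=e_0-\langle u,e_0\rangle\sum_lu_l$. It is orthogonal to the new atoms, so $\|A^\top e\|_\infty\le\epsilon$.

On $\lceil\tau k\rceil$-sparse unit vectors, $A$ differs from $\operatorname{diag}(A_0,I)$ by at most $\sqrt{\lceil\tau k\rceil}\,\|u\|$. A small $\nu$, chosen independently of $N$, therefore gives $\sigma_{\lceil\tau k\rceil}\le\delta$.

The matrix $A$ is injective, so the minimizer is unique. Every new atom has correlation $2$ at $(x^0,0)$, so the minimizer uses a new atom. By symmetry it uses all $N$ of them. ∎

### Part (c)

Let $k\ge3$, $N=(k-1)^2$, $\kappa=1/(N-1)$, $H=6/\kappa$ and $\lambda=\nu^2$. Take orthonormal vectors $u_0,\dots,u_k,z_1,z_2,\dots$. In a subspace orthogonal to these, take unit vectors $s_1,\dots,s_N$ with pairwise inner products $-\kappa$. They sum to zero, and every proper subset is linearly independent. The dictionary has three kinds of atoms:

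- The true atoms are $u_1,\dots,u_k$, with $\hat x_p=H^{k-p}$.
- The $N$ decoys are $\kappa(u_{p(j)}+u_k-\nu u_0)+s_j$. They form $k-1$ groups of size $k-1$, indexed by $p(j)\in\{1,\dots,k-1\}$.
- The fillers are $H\nu u_0+z_l$, and there are at least $k+1/(H^2\lambda)$ of them.

For small $\nu$, all entries of $G-I$ have magnitude at most $2\kappa$. Thus $\sigma_{\tau k}\le2\tau k\kappa\le\delta$ when $k$ is large. Fix such a $k$.

*The first $k-1$ passes.* We claim that, for small $\nu$, pass $p\le k-1$ selects $u_p$ and decoy group $p$. Assume this for the earlier passes. The selected atoms are independent at $\nu=0$. As $\nu\to0$, the master residual therefore tends to the least squares residual
$$\sum_{i=p}^{k-1}H^{k-i}u_i+\zeta,\qquad\|\zeta\|\le1,\quad\zeta\perp u_1,\dots,u_{k-1}.$$
In the limit, $u_p$ and group $p$ have correlations at least $\kappa H^{k-p}-2=6H^{k-p-1}-2$. All other unselected atoms have correlations of magnitude at most $H^{k-p-1}+2$. The first quantity is strictly larger, which proves the claim.

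*The stall.* Suppose the working set consists of $u_1,\dots,u_{k-1}$, all decoys, and $n_0\le1/(H^2\lambda)$ fillers. Put
$$\phi=\frac{1-\lambda(1/\kappa-1)+n_0H\lambda}{1+\lambda+n_0H^2\lambda},\qquad\alpha=1-\lambda(1/\kappa-1+\phi),\qquad\beta=\lambda(H\phi-1).$$
For small $\lambda$ we have $\phi\in[1/3,1]$ and $\alpha,\beta>0$. Also $\phi=\alpha-n_0H\beta$.

Give each decoy the coefficient $\alpha/(\kappa N)$ and each selected filler the coefficient $\beta$. Give $u_p$, for $p<k$, the coefficient $H^{k-p}-\alpha/(k-1)-\lambda>0$. The residual is
$$\lambda\sum_{p<k}u_p+(1-\alpha)u_k+\nu\phi\,u_0-\beta\sum_{l\text{ selected}}z_l .$$
Every selected atom has correlation exactly $\lambda$ with it, so this is the master residual. The atom $u_k$ has correlation $1-\alpha\le\lambda/\kappa$, whereas each unselected filler has correlation $H\lambda\phi\ge2\lambda/\kappa>\lambda$.

MPL therefore does not stop, and it selects $k$ more fillers. This continues for at least $1/(kH^2\lambda)=c'R$ passes, where $c'=1/(kH^2\|\hat x\|)$. ∎
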